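# Trading Observations for Actions: An Exact Ordering of Bernoulli Channel Pairs under Smart Sensing and Acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare control loops closed over two independent Bernoulli erasure channels, one from a smart sensor to the controller and one, with acknowledgements, from the controller to the actuator. Success probabilities $(p_s,p_c)$ are shown to be at least as good as $(q_s,q_c)$, for every plant, additive cost and actuator logic, if and only if
$$p_c\ge q_c,\qquad p_sp_c\ge q_sq_c,\qquad \min\{p_s,p_c\}\ge\min\{q_s,q_c\}.$$
In particular, the better of two links should serve the actuator. Sufficiency rests on a randomized one-bit gate that withholds control packets and reproduces the law of the state and the input at every time. Necessity holds already for stable linear Gaussian plants with quadratic cost and bounded inputs. The rule of giving the better link to the actuator survives arbitrary outages common to both links. It can fail without the smart sensor, without acknowledgements, or when the links are independently bursty. Hard input bounds can make the rule strictly beneficial even when the actuator has an unlimited buffer.

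## 1 Introduction

A remote controller depends on two links. One brings observations and the other carries actions. Mishra, Chatterjee and Quevedo [1] study a predictive controller for constrained linear systems in which both links drop packets, the sensor runs a Kalman filter, and control packets are acknowledged. Their experiments vary the two success probabilities one at a time. The resulting plots contain five pairs of networks that differ only by an exchange of the links. In all five, the mean square of the state is smaller when the better link serves the actuator (see Section 6).

This could be a feature of one plant and one controller, or it could be a property of the architecture. We ask which it is. More generally, how much sensor reliability can be given up in return for actuator reliability without harming *any* control problem?

Several partial comparisons are known. Optimal unconstrained LQG controllers over lossy links are described in [2], and coupling shows that the optimal cost improves with the reliability of a link [3]. Robinson and Kumar [4] show that, if packets may be arbitrarily long, the controller is best placed at the actuator. This amounts to making the control channel perfect. Adaptive placement is studied in [5]. None of these results gives an exchange rate between two imperfect links.

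Another line of work suggests that the order of the links should not matter. With smart sensors and a controller at the actuator, the unconstrained LQG cost depends on the network only through the distribution of the age of the available information [6, 7]. For two links in series, this age is a sum of two geometric variables and is symmetric in the links. Yates [8] proves that the average age in a line of preemptive memoryless servers does not depend on their order. However, the age alone does not determine the cost when the actuator has limited memory or, as we shall see, when the inputs are bounded.

The contributions of this article are as follows.

- For independent Bernoulli channels, a smart sensor and acknowledged actions, we determine exactly when one pair of success probabilities is at least as good as another for all control problems (Theorem 3). The plant may be nonlinear, unstable or constrained.
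- The positive part is constructive. The controller uses a gate with one bit of memory, and neither the sensor nor the actuator is changed.
- The better link still belongs at the actuator under unobserved outages with arbitrary statistics, provided that they are common to both links (Theorem 5).
- Hard input bounds can break the symmetry between the links even for an actuator with an unlimited buffer (Theorem 6).
- The smart sensor, the acknowledgements and a restriction on channel memory are each needed (Proposition 7).

The comparison is in the spirit of Blackwell's comparison of experiments [9]. The idea of looking for a gate comes from Weber's interchangeability theorem for queues in series [10] and from the couplings in [11, 12]. Our verification of the gate is an intertwining argument of the kind in [13]. The conditions on the product and the minimum are familiar from the comparison of sums of exponential variables [14]. To our knowledge, the gate and the resulting ordering of control loops are new.

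Section 2 states the problem and Section 3 describes the setup. Sections 4 and 5 contain the main results. Section 6 gives examples and counterexamples, and Section 7 concludes. The longer proofs are collected in the Appendix.

### Notation

We write $v^{(i)}$ for the $i$th entry of a vector and $e_i$ for the $i$th unit vector. For a sequence, $v_{<t}$ denotes $(v_0,\dots,v_{t-1})$. For a probability $a$, we put $\bar a=1-a$. All spaces are standard Borel and all maps are measurable.

## 2 Problem Statement

We describe the plant, its sensor and its actuator together by a controlled Markov chain
$$\xi_{t+1}=f_t(\xi_t,v_t,\omega_t),\qquad t\ge-1. \tag{1}$$
The $\omega_t$ are independent, and $v_t$ is the packet that reaches the actuator at time $t$. The symbol $v_t=\varnothing$ means that nothing arrives. We take $\xi_{-1}$ deterministic and $v_{-1}=\varnothing$, so that $\omega_{-1}$ generates the initial state. Input constraints, buffers and dropout compensation are all part of $f_t$.

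Let $s_t,\nu_t\in\{0,1\}$ indicate success on the sensor channel and on the control channel. In slot $t$ the sensor transmits first. The controller then chooses a packet $m_t$, and $v_t=m_t$ if $\nu_t=1$, while $v_t=\varnothing$ otherwise. We make the following assumptions.

**(A1)** The sequences $(s_t)$ and $(\nu_t)$ are i.i.d. with means $p_s,p_c\in(0,1]$. They are independent of each other and of $(\omega_t)$.

**(A2)** The sensor is smart: its packet at time $t$ carries $\xi_t$.

**(A3)** The controller learns $\nu_t$ at the end of slot $t$. It may randomize, and it may choose $m_t=\varnothing$, that is, send an empty packet which is acknowledged and otherwise ignored.

A *controller* is thus a rule that computes $m_t$ from $s_0,\dots,s_t$, the received sensor packets, $\nu_{<t}$, and an independent random seed $U$.

**Definition.** A pair of channels *dominates* another if, for every system (1) and every controller over the second pair, some controller over the first pair produces the same law of $(\xi_t,v_t)$ for each $t$. For Bernoulli pairs $p=(p_s,p_c)$ and $q=(q_s,q_c)$ we write $p\succeq q$.

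Dominance is transitive. It transfers finite-horizon, discounted and average costs, moment bounds, and chance constraints at each time. If $\xi_t$ records the whole past, it transfers the law of the entire trajectory.

**Problem Statement.** Under (A1)–(A3), find all $p$ and $q$ such that $p\succeq q$.

## 3 Setup

### 3.1 Linear systems with a Kalman filter

Our main example is the system considered in [1]:
$$x_{t+1}=Ax_t+Bu^a_t+w_t,\qquad y_t=Cx_t+\varsigma_t,\qquad \|u^a_t\|_\infty\le u_{\max}. \tag{2}$$
Its optimal average cost over all controllers is
$$J(p)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[x_t^\top Qx_t+(u_t^a)^\top Ru^a_t\big].$$
By a *linear system* we mean (2) together with the following assumption.

**(A4)** The vectors $x_0,w_t,\varsigma_t$ are independent, centred and Gaussian, with covariances $\Sigma_{x_0}$, $\Sigma_w$ and $\Sigma_\varsigma$. The matrix $A$ is Lyapunov stable, $(A,B)$ is stabilizable, $(A,C)$ is observable and $(A,\Sigma_w^{1/2})$ is controllable. The matrix $Q$ is positive semidefinite, and $R$ and $\Sigma_\varsigma$ are positive definite.

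The sensor knows the applied inputs and transmits $y_t$ together with the Kalman estimate $\hat x_t$. The innovations $\omega_t=y_{t+1}-C(A\hat x_t+Bu^a_t)$ are independent and do not depend on the controller. Hence $\xi_t=(\hat x_t,y_t,\mathsf b_t)$ obeys (1), where $\mathsf b_t$ is the content of the actuator's buffer. The controller can compute $\mathsf b_t$ from the acknowledgements, so it need not be transmitted.

The error $x_t-\hat x_t$ is independent of $(\xi_t,v_t)$, and its law does not depend on the controller. Therefore the law of $(\xi_t,v_t)$ determines the law of $(x_t,u^a_t)$.

### 3.2 Transmission protocols

We refer to two particular actuators. The first is that of [1].

**(TP)** Time is divided into intervals of length $N_r$, and the buffer is emptied at the start of each. A packet contains a command for the current slot and reserve commands for the rest of the interval. The first packet received in an interval fills the buffer. The actuator applies the current command if it arrives, otherwise the reserve command if there is one, and otherwise zero.

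For $N_r=1$ this is the usual zero-input actuator. The second actuator has an unlimited buffer.

**(TP$_\infty$)** Each packet contains commands for all present and future times and overwrites the buffer. The actuator applies the stored command for the current time, or zero before the first reception.

### 3.3 Controllers that use only the freshest packet

Let $\sigma_t=\max\{j\le t:s_j=1\}$ be the stamp of the freshest sensor packet, with $\sigma_t=-1$ if there is none. Put
$$z_t=(\sigma_t,\ \xi_{\sigma_t},\ v_{\sigma_t},\dots,v_{t-1}).$$
A controller is *simple* if $m_t=\phi_t(z_t,U_t)$, where the $U_t$ are independent uniform variables.

**Lemma 1.** Under (A1)–(A3), for every controller there is a simple controller over the same channels that gives the same law of $(\xi_t,v_t)$ for each $t$.

The proof, an application of the Derman–Strauch argument [15], is in the Appendix.

### 3.4 A one-bit gate

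Fix $\alpha,\beta\in[0,1]$. The gate has a state $o_t\in\{0,1\}$, with $\mathbb P(o_0=1)=\alpha$, and operates as follows.

**(G)** The gate is open in slot $t$ if $g_t:=\max\{o_t,s_t\}=1$. If it is closed, the controller sends $\varnothing$ and sets $o_{t+1}=0$. If it is open, the controller sends its packet and tosses a fresh coin. It sets $o_{t+1}=1$ with probability $\alpha$ if $\nu_t=1$, and with probability $\beta$ if $\nu_t=0$.

So the controller may fall silent after a transmission, and it then stays silent until the next sensor packet arrives.

Consider a gated network $(s_t,\nu_t)$ and an ungated reference network $(s'_t,\nu'_t)$. Their *delivery records* are
$$D_t=\begin{cases}\sigma_t,& g_t\nu_t=1,\\ *,&\text{otherwise},\end{cases}\qquad\qquad D'_t=\begin{cases}\sigma'_t,&\nu'_t=1,\\ *,&\text{otherwise}.\end{cases}$$
A record shows when packets reach the actuator and which sensor packet each was based on.

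**Lemma 2.** Suppose that in each network the pairs of channel variables are independent over time. Let $\pi_{ij}(t)=\mathbb P(s_t=i,\nu_t=j)$, and define $\pi'_{ij}(t)$ likewise. If, for every $t$,
$$\pi_{11}=\pi'_{11},\qquad \alpha\pi_{01}=\pi'_{01},\qquad \beta\pi_{10}=\alpha\pi'_{10},\qquad \beta\pi_{00}=\pi'_{00}, \tag{3}$$
then the processes $(D_t)$ and $(D'_t)$ have the same law.

*Proof.* For a word $h$ of length $t$ and $-1\le j<t$, put
$$\mu_t(h,j)=\mathbb P(D_{<t}=h,\ \sigma_{t-1}=j,\ o_t=1),\qquad \mu'_t(h,j)=\mathbb P(D'_{<t}=h,\ \sigma'_{t-1}=j).$$
We prove by induction that
$$\mathbb P(D_{<t}=h)=\mathbb P(D'_{<t}=h)=:\rho_t(h),\qquad \mu_t=\alpha\mu'_t. \tag{4}$$
This holds for $t=0$, where $\sigma_{-1}=\sigma'_{-1}=-1$. Assume that it holds at time $t$.

The stamp $t$ is delivered exactly when both channels succeed. An older stamp $j$ is delivered exactly when $\sigma_{t-1}=j$, $o_t=1$, $s_t=0$ and $\nu_t=1$. Hence
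$$\mathbb P(D_{<t}=h,D_t=t)=\pi_{11}\rho_t(h)=\pi'_{11}\rho_t(h),$$
$$\mathbb P(D_{<t}=h,D_t=j)=\pi_{01}\mu_t(h,j)=\pi'_{01}\mu'_t(h,j),\qquad j<t.$$
The right-hand sides are the corresponding probabilities for $D'$. The case $D_t=*$ follows by taking complements. This proves the first half of (4) at time $t+1$.

If $D_t=j\neq *$, then $\sigma_t=j$, and $o_{t+1}=1$ with probability $\alpha$. This gives the second half of (4) for words that do not end in $*$.

Finally, $D_t=*$ and $o_{t+1}=1$ occur together exactly when the gate is open, $\nu_t=0$ and the $\beta$-coin succeeds. Hence
$$\mu_{t+1}(h*,t)=\beta\pi_{10}\rho_t(h)=\alpha\pi'_{10}\rho_t(h)=\alpha\mu'_{t+1}(h*,t),$$
$$\mu_{t+1}(h*,j)=\beta\pi_{00}\mu_t(h,j)=\alpha\pi'_{00}\mu'_t(h,j)=\alpha\mu'_{t+1}(h*,j),\qquad j<t.$$
This completes the induction. ∎

## 4 Dominance

Our main result is the following.

**Theorem 3.** Assume (A1)–(A3), and fix any $N_r\ge1$. For $p,q\in(0,1]^2$ the following statements are equivalent.

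1. $p_c\ge q_c$, $\;p_sp_c\ge q_sq_c$, and $\min\{p_s,p_c\}\ge\min\{q_s,q_c\}$.
2. $p\succeq q$.
3. $J(p)\le J(q)$ for every linear system with the actuator (TP).

*Proof.* Section 3.1 shows that 2 implies 3. The implication from 3 to 1 is proved in the Appendix. We show here that 1 implies 2.

*Step 1: thinning.* Suppose that $0<r_s\le p_s$ and $0<r_c\le p_c$. The controller can ignore each sensor packet with probability $1-r_s/p_s$, and replace each control packet by $\varnothing$ with probability $1-r_c/p_c$. It then operates over Bernoulli channels with means $r$. Thus $p\succeq r$. This settles the case $p_s\ge q_s$.

*Step 2: choice of the gate.* Let $p_s<q_s$. The third inequality then forces $q_c\le p_s$. Put
$$r_s=p_s,\qquad r_c=q_sq_c/p_s .$$
The second inequality gives $r_c\le p_c$, so it suffices to prove $r\succeq q$. We have $r_sr_c=q_sq_c$, $r_c>q_c$ and $r_s<1$. Moreover,
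$$\bar r_s\bar r_c-\bar q_s\bar q_c=q_s+q_c-r_s-r_c=\frac{(q_s-p_s)(p_s-q_c)}{p_s}\ge0. \tag{5}$$
Define
$$\alpha=\frac{\bar q_s\,q_c}{\bar r_s\,r_c},\qquad \beta=\frac{\bar q_s\,\bar q_c}{\bar r_s\,\bar r_c}. \tag{6}$$
If $r_c=1$, then $q_s=1$, and we set $\beta=0$.

Since $\bar q_sq_c=q_c-q_sq_c\le r_c-r_sr_c=\bar r_sr_c$, we have $\alpha\le1$. By (5), $\beta\le1$. The first, second and fourth identities in (3) hold by construction. The third holds because
$$\beta\,r_s\bar r_c=\frac{r_s\bar q_s\bar q_c}{\bar r_s}=\alpha\,q_s\bar q_c .$$

*Step 3: emulation.* Take any controller over $q$. By Lemma 1 we may assume that it is simple, with maps $\phi_t$. Over $r$, use the same maps behind the gate (6).

In both loops, $v_t=\varnothing$ when the record shows $*$, and
$$v_t=\phi_t\big((j,\xi_j,v_j,\dots,v_{t-1}),U_t\big)$$
when it shows $j$. By (1), the trajectory $(\xi_t,v_t)_{t\ge0}$ is therefore the same function of the record, the noise $(\omega_t)$ and the seeds $(U_t)$ in the two loops. The record is independent of the noise and the seeds, and by Lemma 2 its law is the same in both loops. Hence the trajectories have the same law. ∎

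**Corollary 4.** Assume (A1)–(A3). If $q_c\le q_s$, then
$$(q_s/\lambda,\ \lambda q_c)\succeq(q_s,q_c)\qquad\text{for all }1\le\lambda\le q_s/q_c .$$
In particular, $(a,b)\succeq(b,a)$ whenever $0<a\le b\le1$.

The exchange rate is thus one for one on a logarithmic scale, and it applies until the two links have changed places. Theorem 3 shows that neither the rate nor the range can be improved. For example, $(0.9,0.5)$ is dominated by $(0.75,0.6)$ and by $(0.5,0.9)$, but not by $(0.49,1)$. Reliability can never be traded in the opposite direction without harming some linear system.

**Remark 1.** Suppose that a designer may choose $p$ from a set that is invariant under exchanging the coordinates. This is the case, for instance, when power or retransmissions are divided between two identical links. By Corollary 4, nothing is lost by requiring $p_c\ge p_s$, whatever the plant and the additive cost.

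For a full exchange of the links, (6) gives $\beta=1$. The gate then ignores slots in which both channels fail, which allows us to admit channel memory.

**Theorem 5.** Assume (A2) and (A3). Let $(s_t,\nu_t)$ be independent of $(\omega_t)$, and let the process $n_t=s_t+\nu_t$ have an arbitrary law. Suppose that, conditionally on $(n_t)$, the pairs $(s_t,\nu_t)$ are independent, and that in each slot with $n_t=1$ the successful channel is the control channel with a fixed probability $\varrho\ge1/2$. Then $(s_t,\nu_t)$ dominates the exchanged pair $(s'_t,\nu'_t)=(\nu_t,s_t)$.

The proof is in the Appendix. The hypothesis holds if
$$s_t=\gamma_t\tilde s_t,\qquad \nu_t=\gamma_t\tilde\nu_t,$$
where $\tilde s,\tilde\nu$ are Bernoulli channels with means $a\le b$, and $(\gamma_t)$ is any binary outage process independent of them and of the plant noise. The outages may be nonstationary and heavy-tailed, and the controller does not observe $\gamma_t$.

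## 5 Hard Input Bounds

With (TP), one may attribute the advantage of the control channel to the short buffer. With (TP$_\infty$), the steady-state age of the information behind the applied input has the same law for $(a,b)$ and for $(b,a)$. In unconstrained LQG control only this law matters [7]. Under hard bounds an asymmetry remains.

**Theorem 6.** Assume (A1)–(A3), and let $0<a<b<1$. There is a linear system with $u_{\max}=1$ and the actuator (TP$_\infty$) for which $J(a,b)<J(b,a)$.

The proof is in the Appendix. Its mechanism is as follows. A delivered packet that contains no new observation still reveals that no new observation is waiting at the controller. This lowers the probability of an update in the next slot. With bounded inputs, the best present action depends on that probability, because a late correction may saturate. The better control channel supplies more of these warnings.

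## 6 Examples and Counterexamples

The table lists the empirical mean-square bounds in [1, Figs. 4 and 5], for the full policy class of that article and $u_{\max}=5$.

| Links $\{a,b\}$ | $\{0.5,0.8\}$ | $\{0.6,0.8\}$ | $\{0.7,0.8\}$ | $\{0.8,0.9\}$ | $\{0.8,1\}$ |
|---|---|---|---|---|---|
| Better link at the sensor | 889 | 785 | 720 | 653 | 635 |
| Better link at the actuator | 793 | 731 | 694 | 634 | 606 |

Corollary 4 compares achievable performances. It does not assert that a fixed design procedure obeys the same inequality. It does show that, for any plant and controller, the performance in the first row can be matched exactly by some controller for the second.

For the first column, $q=(0.8,0.5)$ and $p=(0.5,0.8)$, so (6) gives $\alpha=1/4$ and $\beta=1$. After each successful transmission, the controller falls silent with probability $3/4$ until the next observation arrives. The gate is open with probability $q_c/p_c=5/8$, so the same performance is attained while three slots in eight carry no command.

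We next examine the hypotheses. The Gilbert–Elliott channel used in [1] moves from a good state to a bad state with probability $0.2$ and back with probability $0.9$. It loses every packet in the bad state and succeeds with a given probability in the good state.

**Proposition 7.** Let $0<a<b<1$.

(a) Suppose that the sensor transmits only $y_t$, and fix $N_r$. Then $J(p)\le J(q)$ for every linear system with (TP) if and only if $p_s\ge q_s$ and $p_c\ge q_c$.

(b) Suppose that the sensor is smart but there are no acknowledgements. Then some linear system with (TP) and $N_r=1$ has $J(a,b)>J(b,a)$.

(c) Assume (A2) and (A3), and let the links be independent stationary Gilbert–Elliott channels as above. The pair with good-state success probabilities $(a,b)$ does not dominate the pair with $(b,a)$.

The proof is in the Appendix. By (a), no trade at all is possible with raw measurements. The example for (c) is not linear-quadratic, so it does not contradict the experiments with these channels in [1].

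## 7 Epilogue

We have determined the exact ordering of Bernoulli channel pairs for control with a smart sensor and acknowledged actions. It is given by three inequalities and is realized by thinning and a one-bit gate. Stable linear systems with bounded inputs already detect every failure of these inequalities.

Three questions remain open. We have not determined the ordering when the actuator is fixed to be (TP$_\infty$), for which the three inequalities are sufficient. Nor have we determined it without acknowledgements. Finally, we do not know whether the better of two independent Gilbert–Elliott links always belongs at the actuator within the class (A4).

## A Appendix

**Proof of Lemma 1.** Let $\mathcal F_t$ be generated by the seed and the information available when $m_t$ is chosen. On the event $\{\sigma_t=j\}$, no $\xi_i$ with $i>j$ has been received. By induction on time, that information is then a function of $U$, $s_0,\dots,s_t$, $\nu_{<t}$ and $\omega_{-1},\dots,\omega_{j-1}$. Hence, on this event, the conditional law of
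$$(\omega_j,\dots,\omega_t,\ \nu_t,\ s_{t+1})$$
given $\mathcal F_t$ is its unconditional law.

Iterating (1) from time $j$ expresses $(\xi_t,v_t,z_{t+1})$ through these variables and $(z_t,m_t)$. There is therefore a kernel $\Gamma_t$, the same for all controllers, such that
$$\mathbb P\big((\xi_t,v_t,z_{t+1})\in\cdot\mid\mathcal F_t\big)=\Gamma_t(\cdot\mid z_t,m_t). \tag{7}$$

Choose $\phi_t$ so that the law of $\phi_t(z,U_t)$ is a regular conditional law of $m_t$ given $z_t=z$ under the original controller. The law of $z_0$ does not depend on the controller. If $z_t$ has the same law under the original and the simple controller, then so does $(z_t,m_t)$. By (7), so does $(\xi_t,v_t,z_{t+1})$. The claim follows by induction. ∎

**Proof of Theorem 5.** The process $(n_t)$ is the same for both networks, and the controller knows $n_{<t}$ in slot $t$. In the exchanged network, the conditional law of $(\nu'_t,s'_{t+1})$ given $\mathcal F_t$ depends only on $n_{<t}$ and $s'_t=\mathbf 1\{\sigma'_t=t\}$. The noise $\omega_j,\dots,\omega_t$ remains independent of these variables, as in the preceding proof. Thus (7) holds once $n_{<t}$ is appended to $z_t$. We may therefore assume that the controller for the exchanged network has the form $m_t=\phi_t(z_t,n_{<t},U_t)$.

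Run these maps on the original network behind the gate with $\alpha=\bar\varrho/\varrho\le1$ and $\beta=1$. Conditionally on $(n_t)$, we have
$$\pi'_{11}=\pi_{11},\qquad \pi'_{00}=\pi_{00},\qquad \pi'_{10}=\pi_{01},\qquad \pi'_{01}=\pi_{10}=\alpha\pi_{01}.$$
These imply (3). By Lemma 2, $(D,n)$ and $(D',n)$ have the same law. In both loops the trajectory is the same function of the record, $(n_t)$, the noise and the seeds. We conclude as in Step 3 of the proof of Theorem 3. ∎

The remaining proofs use a family of *delay lines*. Fix $L\ge0$, a nonempty set $\mathcal K\subset\{0,\dots,L\}$ and $\varepsilon\in(0,1]$. Put $d=L+2$. Let $Ae_i=e_{i+1}$ for $i<d$ and $Ae_d=0$, and let $B$ have the columns $e_{k+2}$, $k\in\mathcal K$. Take
$$C=I,\quad \Sigma_{x_0}=\Sigma_w=e_1e_1^\top,\quad \Sigma_\varsigma=\varepsilon I,\quad Q=e_de_d^\top,\quad R=\varepsilon I,\quad u_{\max}=1/\varepsilon .$$
This system satisfies (A4), and $A$ is nilpotent. We denote its optimal cost by $J_\varepsilon$.

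The variables $\theta_t=x_t^{(1)}$ are independent standard Gaussians, which we call *items*. Item $t$ occupies cell $k+1$ at time $t+k$, and input $k$ can act on it at that time. Writing $u^{a,k}$ for that input, we have
$$x^{(d)}_{t+L+1}=\theta_t+\sum_{k\in\mathcal K}u^{a,k}_{t+k}. \tag{8}$$
The *cost of item $t$* is the square of (8) plus the penalties on the inputs in (8). The average cost per step equals the average cost per item.

An item that is left alone has expected cost $1$. To *cancel* an item is to apply to it, once, the saturated negative of a measurement of $\theta_t$ with noise variance $\varepsilon$. A cancelled item has expected cost $o(1)$ as $\varepsilon\to0$.

**Proof that 3 implies 1 in Theorem 3.** First take $\mathcal K=\{0,\dots,L\}$. Let $F_t$ be the event that there are no times $t\le i\le j\le t+L$ with $s_i=\nu_j=1$. Conditioning on the first sensor success from time $t$ onward gives
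$$\Phi_L(p):=\mathbb P(F_t)=\bar p_s^{\,L+1}+\sum_{i=0}^Lp_s\bar p_s^{\,i}\,\bar p_c^{\,L+1-i}. \tag{9}$$

On $F_t$, every packet delivered by time $t+L$ is based on stamps smaller than $t$. Given the channel variables, the inputs in (8) are then independent of $\theta_t$, and the item costs at least $1$. Hence $J_\varepsilon(p)\ge\Phi_L(p)$.

Conversely, let the controller try to cancel item $t$ in every slot of $[t,t+L]$ in which it holds a stamp at least $t$, until one attempt is acknowledged. Let all reserve commands be zero. A packet with stamp $i$ measures the item in $y_i^{(i-t+1)}$. Outside $F_t$ the item is cancelled, and on $F_t$ it is left alone. Therefore
$$\lim_{\varepsilon\to0}J_\varepsilon(p)=\Phi_L(p).$$

Statement 3 now implies $\Phi_L(p)\le\Phi_L(q)$ for every $L$. Since $\Phi_0(p)=1-p_sp_c$, we obtain $p_sp_c\ge q_sq_c$. Next, put $\delta=1-\min\{p_s,p_c\}$. The event $F_t$ occurs if either channel fails throughout $[t,t+L]$. Together with (9), this gives
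$$\delta^{L+1}\le\Phi_L(p)\le(L+2)\,\delta^{L+1}.$$
Taking $(L+1)$th roots and letting $L\to\infty$ yields $\min\{p_s,p_c\}\ge\min\{q_s,q_c\}$.

Now take $\mathcal K=\{L\}$ with $L\ge N_r$. In the $\ell$th slot of an interval of (TP), nothing has yet been delivered with probability $\bar p_c^{\,\ell}$, and the input is then zero. Hence
$$J_\varepsilon(p)\ge H(p_c):=\frac1{N_r}\sum_{\ell=1}^{N_r}\bar p_c^{\,\ell}.$$

Consider, over $q$, an interval that starts at time $t_0$. Its inputs act on the items $t_0-L,\dots,t_0-L+N_r-1$. Any sensor packet with stamp in $[t_0-L+N_r-1,\,t_0]$ measures all of them. If such a packet has arrived, the controller uses the cancelling inputs as both current and reserve commands. Otherwise it sends zeros. Thus
$$\limsup_{\varepsilon\to0}J_\varepsilon(q)\le H(q_c)+\bar q_s^{\,L-N_r+2}.$$
Letting $L\to\infty$, statement 3 gives $H(p_c)\le H(q_c)$. Since $H$ is strictly decreasing, $p_c\ge q_c$. ∎

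**Proof of Theorem 6.** Take the delay line with $L\ge2$ and $\mathcal K=\{L-1,L\}$, and change its data to
$$\Sigma_w=e_1e_1^\top+e_Le_L^\top,\qquad R=I,\qquad u_{\max}=1.$$
Item $\theta=\theta_t$ now receives an independent standard Gaussian increment $\theta'$ at time $\tau=t+L-1$. Let $u$ and $u'$ be the inputs applied to it at times $\tau$ and $\tau+1$. Its cost is
$$(\theta+\theta'+u+u')^2+u^2+u'^2 .$$
Define
$$\psi(x)=\min_{|u'|\le1}\big[(x+u')^2+u'^2\big]=\tfrac12x^2+\chi(x),\qquad \chi(x)=\tfrac12\max\{|x|-2,0\}^2,$$
and put $G_1(x)=\mathbb E\,\psi(x+\theta')$ and $G_0(x)=\psi(x)+1$. These are the optimal remaining costs at $x=\theta+u$ when $u'$ can and cannot use $\theta'$, respectively. For $\kappa\in[0,1]$, put
$$V(\kappa)=\mathbb E\min_{|u|\le1}\big[u^2+\kappa G_1(\theta+u)+\bar\kappa\,G_0(\theta+u)\big], \tag{10}$$
$$V_*=\mathbb E\min_{|u|\le1}\big[u^2+\psi(\theta+\theta'+u)\big].$$

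*Step 1: $V$ is strictly concave.* The bracket in (10) is affine in $\kappa$ and strictly convex in $u$, so $V$ is concave and the minimizer is unique. If $V$ were affine on an interval $[\kappa_1,\kappa_2]$ with $\kappa_1<\kappa_2$, the minimizers for $\kappa_1$ and $\kappa_2$ would coincide for almost every $\theta$.

Let $0<\theta<1$. The derivative of the bracket is positive at $u=0$ and negative at $u=-\theta$. So the minimizer is interior, and $x=\theta+u\in(0,1)$. Subtracting the two first-order conditions gives $G_1'(x)=G_0'(x)$. But
$$G_1'(x)-G_0'(x)=\mathbb E\,\chi'(x+\theta')>0\qquad\text{for }0<x<1,$$
because $\chi'$ is odd, nondecreasing and not identically zero. This contradiction proves strict concavity.

*Step 2: a lower bound.* Write $s=p_s$ and $c=p_c$. Condition on the seed, the channel variables before $\tau$, and all noise other than $\theta'$. There are three cases at time $\tau$.

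- If $s_\tau=\nu_\tau=1$, the item costs at least $V_*$ in expectation.
- If $s_\tau=0$ and $\nu_\tau=1$, then $u$ does not depend on $\theta'$. The input $u'$ can depend on $\theta'$ only if $s_{\tau+1}=\nu_{\tau+1}=1$, which has probability $sc$.
- If $\nu_\tau=0$, then $u$ comes from the buffer and depends on neither $\theta'$ nor $s_\tau$. The input $u'$ can depend on $\theta'$ only if $\nu_{\tau+1}=1$ and $s_\tau+s_{\tau+1}\ge1$, which has probability $sc(1+\bar s)$.

Consequently,
$$J_\varepsilon(p)\ge W(p):=sc\,V_*+\bar sc\,V(sc)+\bar c\,V\big(sc(1+\bar s)\big).$$

*Step 3: an upper bound.* The protocol (TP$_\infty$) can implement the minimizers of Step 2, evaluated at the measurements:

- A packet sent before $\tau$ with stamp at least $t$ stores the minimizer in (10) for $\kappa=sc(1+\bar s)$, followed by the best $u'$ given $\theta$.
- The packet sent at $\tau$ uses the minimizers for $V_*$ if $s_\tau=1$. Otherwise it uses the minimizer in (10) for $\kappa=sc$, followed by the best $u'$ given $\theta$.
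- The packet sent at $\tau+1$ uses the best $u'$ given the applied $u$ and the available measurements.

This works whenever a stamp at least $t$ is delivered before time $\tau$. That event has probability $1-\Phi_{L-2}(p)$ and is independent of $\theta$, $\theta'$ and the later channel variables. Outside it, the expected cost is at most an absolute constant $M$, because the inputs are bounded by $1$. The minimizers are continuous in their data, so dominated convergence gives
$$\limsup_{\varepsilon\to0}J_\varepsilon(p)\le W(p)+M\,\Phi_{L-2}(p).$$

*Step 4: comparison.* Since $\bar sc+\bar c=1-sc$,
$$W(p)=sc\,V_*+(1-sc)V(sc)+\bar s\bar c\cdot\frac{V(sc+sc\,\bar s)-V(sc)}{\bar s}.$$
Exchanging the links leaves $sc$ and $\bar s\bar c>0$ unchanged. For fixed $sc$, the last quotient is strictly decreasing in $\bar s$, by Step 1. Hence $W(a,b)<W(b,a)$. Choose $L$ so large that $M\Phi_{L-2}(a,b)$ is smaller than this gap, and then choose $\varepsilon$ small. ∎

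**Proof of Proposition 7.** (a) Sufficiency follows by thinning. The above proof that $p_c\ge q_c$ is necessary used only the measurements $y_t$, so it still applies.

To see that $p_s\ge q_s$ is necessary, take $\mathcal K=\{0,\dots,L\}$ and change the measurement covariance to $\Sigma_\varsigma=\operatorname{diag}(\varepsilon,1/\varepsilon,\dots,1/\varepsilon)$. If $s_t=0$, the inputs in (8) depend on $\theta_t$ only through at most $L$ observations with independent noise of variance $1/\varepsilon$. The conditional variance of $\theta_t$ given these is at least $1/(1+L\varepsilon)$. Hence
$$J_\varepsilon(p)\ge\bar p_s/(1+L\varepsilon).$$
Over $q$, whenever $s_t=1$, cancel item $t$ at the first opportunity using $y_t^{(1)}$. This gives
$$\limsup_{\varepsilon\to0}J_\varepsilon(q)\le\bar q_s+\bar q_c^{\,L+1}.$$
Letting $\varepsilon\to0$ and then $L\to\infty$ yields $p_s\ge q_s$.

(b) Take $L=1$ and $\mathcal K=\{0,1\}$, and write $s=p_s$, $c=p_c$ and $\theta=\theta_t$. Let $m$ and $m'$ be the commands sent for this item at times $t$ and $t+1$, so that (8) equals $\theta+\nu_tm+\nu_{t+1}m'$.

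Given $s_t=0$, the item costs at least $\bar s+s\bar c$ in expectation. Now let $s_t=1$, put $\Delta=\theta+m$, and condition on $(\theta,m)$. If $s_{t+1}=1$, the event $\nu_{t+1}=0$ alone contributes $\bar c(\bar c\theta^2+c\Delta^2)$. If $s_{t+1}=0$, then $m'$ is independent of $\nu_t$ and $\nu_{t+1}$, because there is no acknowledgement. Minimizing over $m'$ then gives the lower bound
$$\bar c\theta^2+c\Delta^2-c(\bar c\theta+c\Delta)^2 .$$
Averaging over $s_{t+1}$, the cost is at least
$$\bar c(\bar c+\bar sc^2)\,\theta^2-2\bar sc^2\bar c\,\theta\Delta+c\bar c(1+\bar sc)\,\Delta^2\ \ge\ \Big(\bar c^2+\frac{\bar sc^2\bar c}{1+\bar sc}\Big)\theta^2 .$$

These bounds are attained as $\varepsilon\to0$ by the following saturated commands, where $\lambda=1/(1+\bar sc)$. Send $m=-\lambda s_ty_t^{(1)}$. Then send $m'=-y_{t+1}^{(2)}$ if $s_{t+1}=1$, and $m'=-(1-c\lambda)s_ty^{(1)}_t$ otherwise. Therefore
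$$\lim_{\varepsilon\to0}J_\varepsilon(p)=1-sc(1+\bar s+\bar c)+sc\,\bar s\bar c\cdot\frac{c}{1+c-sc}.$$
Everything except the last fraction is symmetric in $s$ and $c$. For fixed $sc<1$, that fraction is strictly increasing in $c$. Hence $J_\varepsilon(a,b)>J_\varepsilon(b,a)$ for small $\varepsilon$.

(c) Let $\theta_0,\theta_1$ be independent Gaussian variables, with $\theta_i$ contained in $\xi_t$ from time $i$ onward. The controller wins if $v_0=\theta_0$ or $\theta_1\in\{v_1,v_2\}$, and $\xi_3$ records whether it has won. A continuous variable that has not been observed is guessed with probability zero. So the largest probability of winning is $\mathbb P(E_1\cup E_2)$, where
$$E_1=\{s_0\nu_0=1\},\qquad E_2=\{s_1\nu_1=1\}\cup\{s_2\nu_2=1\}\cup E_3,$$
$$E_3=\{(s_1,s_2)=(1,0),\ (\nu_1,\nu_2)=(0,1)\}.$$
The event $E_3$ is disjoint from the other two parts of $E_2$.

Events that depend only on the products $s_t\nu_t$ keep their probability when the links are exchanged. So does $E_3$, because the patterns $10$ and $01$ are equally likely in a stationary binary process. Hence $\mathbb P(E_1\cup E_2)$ is a symmetric quantity minus
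$$\mathbb P(E_1\cap E_3)=\mathbb P\big((s_0,s_1,s_2)=(1,1,0)\big)\ \mathbb P\big((\nu_0,\nu_1,\nu_2)=(1,0,1)\big).$$

The good state has stationary probability $9/11$. Starting from it, the channel is good again after one step with probability $0.8$, and after two steps with probability $0.82$. For good-state success probability $\gamma$, the patterns $110$ and $101$ therefore have probabilities
$$\tfrac9{11}\gamma^2(0.8-0.64\gamma)\qquad\text{and}\qquad\tfrac9{11}\gamma^2(0.82-0.64\gamma).$$
Finally,
$$(0.8-0.64a)(0.82-0.64b)-(0.8-0.64b)(0.82-0.64a)=0.0128\,(b-a)>0 .$$
The largest probability of winning is thus strictly smaller for $(a,b)$ than for $(b,a)$, so the first pair does not dominate the second. ∎
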